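# Smoothed Preferences That Change Entry by Entry: Near-Optimal Regret and Sparse Regression in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit with payoff $x^\top W(t)y$ is studied in which each entry of the $d\times m$ preference matrix changes at its own unknown times. Tracking such changes is a sparse regression problem with an arbitrary design, where the optimal rate is believed to be computationally out of reach in the worst case. We show that randomly perturbing the coefficients removes almost all of this gap.

Suppose that the noise is Gaussian, the design and a support of size $k$ are arbitrary but fixed in advance, and the nonzero coefficients have independent Gaussian perturbations of relative size $\eta$. A polynomial-time algorithm then has expected total squared prediction error $kN^{o(1)}/\eta$, where $N$ bounds the dimensions and magnitudes. No condition is placed on correlations between features. The same bound holds online, with errors truncated at the noise level.

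For the bandit problem with perturbed preferences, Gaussian rewards, obliviously chosen users and $K$ arms whose features are $\rho$ apart, this gives regret $(dmKT)^{o(1)}\sqrt{K(dm+M)T}/(\eta\rho)$ in polynomial time. Here $M$ is a known bound on the number of constant pieces of the time-varying entries. A lower bound matches the dependence on $K$, $M$ and $T$ up to the subpolynomial factor when $M\ge dm$.

## 1 Introduction

Contextual bandits are a standard model of personalized recommendation (Langford and Zhang 2007; Li et al. 2010). In each round a system sees a user, recommends an item, and observes the response to that item alone. Its regret is the reward it loses against a system that knows the users' preferences.

These preferences change, and they do not all change together. Xu et al. (2020) describe them by a matrix $W(t)$ whose entries link user features to item features, and argue that different entries should follow different patterns. They also observe that the effects of individual entries are hard to tell apart from rewards. They therefore replace the matrix by one vector per arm, which is relearned after each detected change.

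This paper returns to the matrix. The question is whether a change in one entry can be handled efficiently at the cost of one parameter. The obstacle is computational: the changes form a sparse vector, observed through features that may be arbitrarily correlated. There is evidence that, for such designs, efficient regression with $k$ nonzero coefficients needs about $k^2$ samples or more (Buhai, Ding, and Tiegel 2024; Kelner et al. 2024).

### 1.1 Main Results

We study the problem under smoothed analysis (Spielman and Teng 2004). Only the values of the coefficients are perturbed, by independent Gaussians. The features, the entries that change and the change times are arbitrary but fixed in advance. Observation noise is Gaussian with known variance.

The first result concerns regression (Theorem 1 and Corollary 1). For every design and every support of size $k$, a polynomial-time algorithm has expected total squared prediction error $kN^{o(1)}/\eta$. Here $\eta$ is the relative size of the perturbation, and $N$ bounds the dimensions and magnitudes. Error of order $k$ is unavoidable in general, even when the support is known. The algorithm needs neither $k$ nor $\eta$, and the bound also holds online for the truncated squared error.

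The second result concerns bandits (Theorem 2). Suppose the entries of the time-varying part of $W(t)$ have at most $M$ nonzero constant pieces in total, and the available arms have features at least $\rho$ apart. Given $M$, $\eta$ and $\rho$, a polynomial-time policy has regret
$$(dmKT)^{o(1)}\,\frac{\sqrt{K(dm+M)T}}{\eta\rho}.$$
Apart from the subpolynomial factor, the dimension is paid for once rather than at every change. No minimum spacing or size of changes is assumed. Theorem 3 gives a lower bound of order $\sqrt{KMT}$ in the same model, for $\eta=O(1/\sqrt{\log T})$.

### 1.2 Related Work

Piecewise-stationary bandits have been treated by discounting and by change detection (Garivier and Moulines 2011; Cao et al. 2019). Non-stationary linear models were studied by Wu, Iyer, and Wang (2018), Xu et al. (2020), Wei and Luo (2021), and Hu et al. (2026), among others. These bounds do not exploit changes that affect few coordinates.

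The reduction of Foster and Rakhlin (2020) turns online regression into a bandit policy. Combined with the tracking method of Hazan and Seshadhri (2009), it gives regret $\tilde O(\sqrt{K\,dm\,MT})$ for our problem in polynomial time. Combined with sparse exponential weights (Gerchinovitz 2013), it gives $\tilde O(\sqrt{K(dm+M)T})$ without smoothing, but no polynomial-time implementation is known. Our contribution is thus computational. Earlier smoothed analyses of linear contextual bandits perturb the contexts, which makes the design well conditioned (Kannan et al. 2018).

In sparse regression, efficient methods reach mean squared error $\tilde O(k/T)$ from $T$ samples under conditions on the design (Bickel, Ritov, and Tsybakov 2009). Candès and Plan (2009) use random supports and signs, but require an incoherent design.

The closest result is that of Chandrasekaran, Meka, and Stavropoulos (2025). For any design, a uniformly random support and a normalized signal, they obtain mean squared error $\tilde O(k^2/\sqrt T)$. We obtain $kN^{o(1)}/(\eta T)$ for any design and any support, with random values. The two assumptions are incomparable, and their dependence on the dimension is better than ours. We know of no earlier efficient method that approaches the rate $k/T$ for arbitrary designs under either assumption.

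The algorithm borrows several ideas:

- adaptive ridge weights, from sparse Bayesian learning (Tipping 2001);
- recursive least squares by rotations (Gentleman and Kung 1981);
- splitting one Gaussian observation into independent ones (Leiner et al. 2025);
- adding noise so that data can be reused adaptively (Dwork et al. 2015);
- exponentiated gradient (Kivinen and Warmuth 1997).

## 2 Problem Formulation

In round $t=1,\dots,T$, the system observes a user $x_t\in\mathbb R^d$ and a set $\mathcal A_t$ of at most $K$ arms with features $y_a\in\mathbb R^m$. It plays $a_t\in\mathcal A_t$ and receives $f_{t,a_t}+\varepsilon_t$, where
$$f_{t,a}=x_t^\top W(t)y_a$$
and the $\varepsilon_t$ are independent $\mathcal N(0,1)$ variables. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}f_{t,a}-f_{t,a_t}\Big).$$
Expectations include the perturbations defined below. Running time counts real arithmetic operations, comparisons, roots, exponentials and random draws.

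### 2.1 Smoothed Entrywise Payoff Model

As in the hybrid model of Xu et al., write $W(t)=W_c+W_v(t)$. A *piece* consists of a matrix entry, a time interval and a value. The matrix $W_v$ is made of at most $M$ pieces and is zero elsewhere. Pieces of the same entry have disjoint intervals.

An adversary fixes the users, the arm sets, and the entries and intervals of the pieces. It also fixes a nominal value in $[-1,1]$ for each piece and each entry of $W_c$. Each actual value is its nominal value plus an independent $\mathcal N(0,\eta^2)$ variable, where $0<\eta\le1$.

We assume that $\|x_t\|_2,\|y_a\|_2\le1$ and that the nominal mean rewards lie in $[-1,1]$. The arms are *$\rho$-separated* if
$$\|x_t\|_2\,\|y_a-y_b\|_2\ge\rho\qquad\text{for all }t\text{ and all distinct }a,b\in\mathcal A_t,$$
where $0<\rho\le2$.

### 2.2 Smoothed Sparse Regression Model

Let $D,T\le N$. An adversary fixes features $\phi_1,\dots,\phi_T\in[-N,N]^D$ and a set $S\subseteq[D]$ of size at most $k$, where $k\ge1$. For each $i\in S$ it fixes numbers satisfying
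$$|\bar\theta_i|\le1,\qquad 0<\sigma_i\le1,\qquad \sigma_i\ge\eta|\bar\theta_i|.$$
The coefficients $\theta_i\sim\mathcal N(\bar\theta_i,\sigma_i^2)$ are then drawn independently, and $\theta_j=0$ for $j\notin S$. Different coefficients may have very different scales.

In round $t$ the learner sees $\phi_t$ and predicts $f_t=\langle\phi_t,\theta\rangle$ by $\hat f_t$. It then sees $Y_t=f_t+\varepsilon_t$, with independent standard Gaussian noise. We may assume that $N$ exceeds a suitable absolute constant.

### 2.3 Comparisons with Existing Models

Taking the $y_a$ to be coordinate vectors gives the disjoint payoff model, with $\rho=\sqrt2$ for users of unit norm. For that model, Xu et al. state a regret bound containing the term $\tilde O(d\sqrt{KMT})$, where their $M$ counts stationary segments.

Neither model contains the other. Theirs allows sub-Gaussian noise and unperturbed values, and counts a change of a whole vector once. Its analysis requires large and well-spaced changes. Ours counts every changed entry, has no such requirement, and allows one entry to affect many items.

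## 3 The Cascade Algorithm under the Sparse Regression Model

With an arbitrary design, large columns can nearly cancel, so that no single column is correlated with the residual. Random coefficients make this unlikely for a fixed design. However, an algorithm that transforms the design after seeing the labels may create such cancellations itself.

We therefore use a cascade of stages that see the labels through less and less added noise. Each stage transforms the design using only what the noisier stages have seen. A large column in $S$ then still has a partly unpredictable coefficient, so a correlation test is likely to detect it. Each detection raises the column's weight in a ridge filter, and a few detections suffice to filter it out.

The parameters are
$$L=\lceil\log_2N\rceil,\quad H=\lceil L^{2/3}\rceil,\quad P=\lceil L^{1/3}\rceil,\quad \beta=N^{2/H},\quad\lambda=N^{4/P},\quad g_h=\tfrac12\beta^{h-H}.$$

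A *row* is a vector $(\phi,Y)\in\mathbb R^{D+1}$ of features and a label. A *blank* is a row $(0,\zeta)$ with a fresh $\zeta\sim\mathcal N(0,1)$.

The *steps* of stage $0$ are the rounds, and round $t$ sends $(\phi_t,Y_t)$ to stage $1$. For $h=1,\dots,H$, each step of stage $h-1$ sends one row to stage $h$, which turns it into one or more steps. The parent of a step $s$ is denoted $s^-$.

A *lease* $c$ consists of a column $j(c)$, an interval of steps of the stage that issues it, and an integer level $\ell\ge0$. Its weight is $w_c=N^{-4}\lambda^\ell$. It *covers* those steps, their descendants, and the rows they send. Stage $0$ issues one lease of level $0$ for each column, covering all rounds.

### 3.1 Parameter Estimation

Stage $h$ applies the following operations to each incoming row.

**Filtering.** For every lease $c$ issued by an earlier stage, stage $h$ keeps a register $A$, initially a blank, and a number $\tau$, initially $w_c^{-1/2}$. The incoming row passes through the registers of the leases that cover it. Leases are ordered by their first covered row, with ties broken by a fixed rule. If the row $X$ reaches the register with entry $\chi$ in column $j(c)$, set $\tau'=\sqrt{\tau^2+\chi^2}$ and update
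$$(X,A,\tau)\leftarrow\Big(\frac{\tau X-\chi A}{\tau'},\ \frac{\chi X+\tau A}{\tau'},\ \tau'\Big).\tag{1}$$

**Splitting.** Suppose the filtered row has features $\phi$, and let $n=\max\{1,\lceil4L^2\|\phi\|_1^2\rceil\}$. Apply an orthogonal matrix with first column $n^{-1/2}(1,\dots,1)^\top$ to this row and $n-1$ blanks. The resulting rows are the next $n$ steps of stage $h$. Their features $\phi(s)$ satisfy $\|\phi(s)\|_1\le1/(2L)$.

**Views.** To the row of step $s$ and two blanks, apply an orthogonal matrix with first column
$$\Big(g_{h-1},\ g_h,\ \sqrt{1-g_{h-1}^2-g_h^2}\Big)^\top.$$
These three numbers are the *gains* of the three outputs. The first two output labels are the *coarse view* $Z(s)$ and the *fine view* $Z'(s)$. The third output row is sent to stage $h+1$. At stage $H$, its label is recorded as a third view.

**Fitting the coarse views.** Within stage $h$, define
$$V_j^h(s)=1+\sum_{s'\le s}\phi_j(s')^2,\qquad J_{j,q}=\{s:2^q\le V^h_j(s-1)<2^{q+1}\},$$
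$$\psi_{j,q}(s)=2^{-(q+1)/2}\phi_j(s)\,\mathbf 1\{s\in J_{j,q}\},\qquad q=0,\dots,3L.$$
The segment $J_{j,q}$ is *completed* at the step where $V_j^h$ reaches $2^{q+1}$. The increments of $V_j^h$ are at most $1/4$. Hence $\|\psi_{j,q}\|_2\le1$, and a completed segment has $\sum_{s\in J_{j,q}}\phi_j(s)^2\ge2^{q-1}$.

The stage keeps weights $b^\pm_{j,q}$, initially $N^{-2}$. It predicts $Z(s)$ and then updates the weights by
$$\begin{aligned}p(s)&=\operatorname{clip}_{[-1/2,\,1/2]}\sum_{j,q}(b^+_{j,q}-b^-_{j,q})\,\psi_{j,q}(s),\\ b^\pm_{j,q}&\leftarrow b^\pm_{j,q}\exp\!\big(\pm\psi_{j,q}(s)(Z(s)-p(s))-2\psi_{j,q}(s)^2\big).\end{aligned}\tag{2}$$

### 3.2 Detection and Model Update

When $J_{j,q}$ is completed, the stage checks whether
$$\Big|\sum_s\psi_{j,q}(s)\big(Z'(s)-\beta p(s)\big)\Big|>2L.\tag{3}$$
If so, the test *passes*, and the stage issues a lease for column $j$ on $J_{j,q+1}$. Its level is
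$$1+\min_{s\in J_{j,q}}\ \max\{\text{level of }c:\ j(c)=j,\ c\text{ was issued by an earlier stage and covers }s\}.\tag{4}$$
The new lease affects only later stages.

It remains to predict $f_t$. All features, rotations and tests are determined by the input features and the views. Conversely, the views of round $t$ and the earlier register contents determine $Y_t$. To recover it, work backward from stage $H$:

- the label of a step is the gain-weighted sum of its three output labels;
- a filtered label is $n^{-1/2}$ times the sum of the labels of its $n$ steps;
- each rotation (1) can be solved for the incoming label, because $\tau>0$.

We call this procedure *decoding*.

**Algorithm 1 (Cascade).** In round $t$:

1. Observe $\phi_t$.
2. Simulate the round $N$ times, each time from a copy of the current state. In a simulation, draw each view of gain $g$ at step $s$ of stage $h$ from $\mathcal N(g\,p(s)/g_{h-1},1)$, apply (2)–(4), and finally decode a label.
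3. Predict the median $\hat f_t$ of the $N$ decoded labels.
4. Observe $Y_t$ and send the true row $(\phi_t,Y_t)$ through the stages.

### 3.3 Error Analysis

Throughout, $\Lambda$ denotes $\exp\!\big(C(\ln N)^{2/3}\ln\ln N\big)=N^{o(1)}$. The absolute constant $C$ may change between statements.

**Theorem 1.** *In the smoothed sparse regression model, Algorithm 1 runs in time polynomial in $N$ and satisfies*
$$\mathbb E\sum_{t=1}^T\min\{(\hat f_t-f_t)^2,1\}\le \frac{k\Lambda}{\eta}.$$

*Proof.* See Appendix A. ∎

**Corollary 1.** *In the same model, given all $T$ observations, a vector $\hat\theta\in\mathbb R^D$ (not necessarily sparse) can be computed in polynomial time such that*
$$\mathbb E\,\frac1T\sum_{t=1}^T\langle\phi_t,\hat\theta-\theta\rangle^2\le\frac{k\Lambda}{\eta T}.$$

*Proof.* Let $\tilde f_t$ be the point of $[Y_t-L,Y_t+L]$ nearest to $\hat f_t$. If $|\varepsilon_t|\le L$, then $(\tilde f_t-f_t)^2\le4L^2\min\{(\hat f_t-f_t)^2,1\}$. Otherwise $|\tilde f_t-f_t|\le2|\varepsilon_t|$, and such rounds contribute $O(1)$ in expectation. Let $\hat\theta$ be a least-squares fit to $\tilde f$. Projecting onto the column space does not increase the distance to $f$. ∎

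**Remark 1.** If $k\ge N^{c}$ for a constant $c>0$ and $\eta\ge N^{-o(1)}$, the mean squared error is $k^{1+o(1)}/T$. This is consistent with the conditional lower bounds cited above, whose coefficient vectors are chosen to make the columns nearly cancel.

## 4 Extension to the Entrywise Payoff Model

### 4.1 Parameter Estimation and Arm Selection

Theorem 1 requires a design that is independent of the coefficients, so the policy learns only from rounds of uniform exploration. It also adds a known random matrix $U$ to the preferences seen by Algorithm 1. This keeps the prediction errors from concentrating on users for whom two arms are nearly tied.

Let $\phi_{t,a}$ have the following coordinates:

- $2x_{t,i}\,y_{a,j}$ for each entry $(i,j)$;
- $x_{t,i}\,y_{a,j}\mathbf 1\{t\in I\}$ for each entry $(i,j)$ and each interval $I\subseteq[T]$.

Take $N=\max\{2dmT^2,K\}$, increased to an absolute constant if necessary.

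**Algorithm 2 (Cascade-Bandit).** The input is $\gamma\in(0,1]$. Draw $U\in\mathbb R^{d\times m}$ with independent standard Gaussian entries. In round $t$:

1. For each $a\in\mathcal A_t$, compute the prediction of Algorithm 1 at $\phi_{t,a}$. Subtract $x_t^\top Uy_a$ to obtain $\hat f_{t,a}$.
2. With probability $1-\gamma$, play an arm maximizing $\hat f_{t,a}$.
3. Otherwise play a uniformly random arm $a$. Update Algorithm 1 with features $\phi_{t,a}$ and with label equal to the reward plus $x_t^\top Uy_a$.

### 4.2 Regret Analysis

**Theorem 2.** *Consider the smoothed entrywise payoff model with $\rho$-separated arms. With $\gamma=\min\{1,\sqrt{K(dm+M)/T}/(\eta\rho)\}$, Algorithm 2 runs in time polynomial in $d,m,K,T$ and satisfies*
$$R(T)\le\frac{\Lambda}{\eta\rho}\sqrt{K(dm+M)T}.$$

**Theorem 3.** *Let $m\ge K\ge2$, $M\ge1$, $T\ge4KM$ and $\eta\le(512\ln4T)^{-1/2}$. Every policy, efficient or not, has $R(T)\ge c\sqrt{KMT}$ on some instance of the smoothed entrywise payoff model with $\sqrt2$-separated arms. Here $c>0$ is an absolute constant.*

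*Proof.* See Appendices F and G. ∎

**Remark 2.** Under the conditions of Theorem 3, take $M\ge dm$, constant $\rho$, and $\eta$ of order $1/\sqrt{\ln T}$. The two bounds then differ by a factor $N^{o(1)}$.

## 5 Conclusions and Future Work

With Gaussian noise and independently perturbed coefficients, sparse regression can be solved in polynomial time within a factor $N^{o(1)}/\eta$ of the optimal rate, for every design and support fixed in advance. For separated arms, this allows a preference matrix to be tracked entry by entry with nearly optimal regret.

Several questions remain. We do not know whether $\Lambda$ can be made polylogarithmic. The polynomial running time is far too large for practice, and no experiments are reported. The analysis uses Gaussian noise in an essential way, so it does not cover binary clicks. Finally, the bandit policy needs separated arms and a known bound on $M$.

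## Appendices

### A Proof of Theorem 1

Let $V_j^h$ be the final value of $V_j^h(s)$. Let $e_h$ be the error vector of stage $h$, with entries
$$e_h(s)=g_{h-1}\langle\phi(s),\theta\rangle-p(s).$$
The *price* of a lease on $J_{j,q+1}$ is $\pi_c=w_c2^{q+2}$. An initial lease has price $w_cN^3$, so the initial prices sum to at most $1$. Each column has at most $1+H(3L+1)\le L^2$ leases. We write $\mathbb E_\theta$ for expectation given $\theta$.

The proof uses four lemmas, which are proved in Appendices B–E. The first is deterministic.

**Lemma 1.** *For every stage $h\ge1$:*

*(a) $V_j^h(s)\le V_j^{h-1}(s^-)\le1+N^3$, and the stage has at most $N^6$ steps.*

*(b) For the leases $c$ issued by earlier stages, there are vectors $v_c$, indexed by the steps of stage $h$, such that $v_c(s)=\phi_{j(c)}(s)$ whenever $c$ covers $s$, and $\sum_cw_cv_cv_c^\top\preceq I$.*

*(c) The product of $\tau'/\tau$ over the rotations of lease $c$ in stage $h$ is at most $e^{\pi_c/2}$.*

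In the *ideal process*, each view of gain $g$ at step $s$ is generated as $g\langle\phi(s),\theta\rangle$ plus fresh standard Gaussian noise. Let $\hat Q_t$ be the conditional law of a simulated label in round $t$, given the earlier views and the initial register labels.

**Lemma 2.** *Given $\theta$, the views have the same joint law as in the ideal process, and*
$$\sum_t\mathbb E_\theta\,\mathrm{KL}\big(\mathcal N(f_t,1)\,\|\,\hat Q_t\big)\le3\beta^2\sum_h\mathbb E_\theta\|e_h\|^2+\frac H2\,\mathbb E_\theta\sum_c\pi_c.$$

The third lemma bounds both terms through the sizes of the filtered columns in $S$.

**Lemma 3.** *If $\|\theta\|_\infty\le L$, then*
$$\mathbb E_\theta\|e_h\|^2\le1+O(L)\sum_{i\in S}|\theta_i|\,g_h\,\mathbb E_\theta\sqrt{V_i^h}.$$
*The expected total price of the leases issued by stage $h$ is at most $1+O(\lambda\beta^2L^5)\,\mathbb E_\theta\|e_h\|^2$.*

The last lemma is where the perturbation is needed.

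**Lemma 4.** *For each $i\in S$ and each $h\ge1$, $\ \sigma_ig_h\,\mathbb E\sqrt{V_i^h}\le\beta^PL^{O(H)}$.*

Let $\mathcal E$ be the event that $|\theta_i-\bar\theta_i|\le(L-1)\sigma_i$ for all $i\in S$. Its complement has probability at most $1/N$, so it contributes at most $1$ to the loss. On $\mathcal E$ we have $|\theta_i|\le\min\{L,L\sigma_i/\eta\}$. Lemmas 2–4 therefore give
$$\sum_t\mathbb E\Big[\mathbf 1_{\mathcal E}\,\mathrm{KL}\big(\mathcal N(f_t,1)\,\|\,\hat Q_t\big)\Big]\le\frac k\eta\,\lambda\beta^{P+2}L^{O(H)}\le\frac{k\Lambda}\eta.\tag{5}$$

Let $\Phi$ be the standard normal distribution function. Let $\delta_t$ be the uniform distance between $\Phi(\cdot-f_t)$ and the empirical distribution function of the simulated labels. Since $\hat f_t$ is their median,
$$\tfrac13\min\{|\hat f_t-f_t|,1\}\le\big|\Phi(\hat f_t-f_t)-\tfrac12\big|\le\delta_t.$$

The uniform error of an empirical distribution function from $N$ samples exceeds $x$ with probability at most $2e^{-2Nx^2}$ (Massart 1990). Its mean square is thus at most $1/N$. Together with Pinsker's inequality, this bounds the conditional expectation of $\delta_t^2$ by $\mathrm{KL}(\mathcal N(f_t,1)\|\hat Q_t)+2/N$. Summing over $t$ and using (5) proves the error bound.

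By Lemma 1(a), the numbers of steps and leases are polynomial for every outcome of the tests, including simulated outcomes. This proves the running time. ∎

### B Proof of Lemma 1

Fix a stage. Number its leases $1,\dots,n$ in filtering order, and let $I_c$ be the interval of incoming rows covered by $c$. Leases that cover no row can be ignored.

Once its angles are fixed, register $c$ acts in the same orthogonal way on each of the $D+1$ coordinates. It maps a stream $z$ and an initial register value $z_0$ to an output stream $Q_cz+r_cz_0$ and a final register value. Orthogonality gives
$$Q_cQ_c^\top+r_cr_c^\top=I.$$
The matrix $Q_c$ is lower triangular and differs from the identity only in the block $I_c\times I_c$.

**(a)** Registers start with zero features, so each feature column is multiplied by $Q_c$. A lower triangular contraction does not increase the norm of any prefix. Splitting preserves sums of squares, and the gains are at most $1$. This gives the inequalities for $V$.

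The number of steps of a stage exceeds its number of incoming rows by at most
$$4L^2\sum\|\phi\|_1^2\le4L^2D\cdot DN^3,$$
where the sum is over filtered rows. Every stage therefore has at most $N+4HL^2N^5\le N^6$ steps.

**(b)** Let $\chi_c$ be column $j(c)$ as it reaches register $c$, set to zero outside $I_c$. By induction in (1), the input $z=\chi_c$, $z_0=w_c^{-1/2}$ keeps the register equal to $\tau$ and produces zero output. Hence $r_c=-\sqrt{w_c}\,Q_c\chi_c$.

Put $G_c=Q_n\cdots Q_c$, $G_{n+1}=I$ and $v_c=G_c\chi_c$. Then
$$w_cv_cv_c^\top=G_{c+1}G_{c+1}^\top-G_cG_c^\top,$$
and summing over $c$ gives $\sum_cw_cv_cv_c^\top\preceq I$.

On $I_c$, the fully filtered column $j(c)$ equals $v_c$. Indeed, entries reaching register $c$ after $I_c$ have no effect there, by triangularity. Entries before $I_c$ are left unchanged by $Q_c,\dots,Q_n$, because these leases start no earlier than $c$. Finally, apply the splitting map to each $v_c$. This map is an isometry, so both properties are preserved.

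**(c)** The product telescopes to $(1+w_c\|\chi_c\|^2)^{1/2}$. By the prefix contraction in (a), $\|\chi_c\|^2$ is at most the sum of squares of column $j(c)$ in the issuing stage, up to the end of the lease. This is at most $2^{q+2}$ for a lease on $J_{j,q+1}$, and at most $N^3$ for an initial lease. Thus $w_c\|\chi_c\|^2\le\pi_c$. ∎

### C Proof of Lemma 2

Fix $\theta$. Draw at the start the vector $\xi$ of initial labels of all possible registers. Let $\zeta$ list the labels of the other blanks used, and let $\mathbf Z$ list all views. Let $\nu$ and $\hat\nu$ list the corresponding values $g\langle\phi(s),\theta\rangle$ and $g\,p(s)/g_{h-1}$. The *noise* of a row $(\phi,Y)$ is $Y-\langle\phi,\theta\rangle$.

**The law of the views.** There are finitely many patterns $\omega$ of test outcomes. Consider the run in which the outcomes are forced to equal $\omega$. All its features and matrices are deterministic, and it applies an orthogonal map
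$$(\varepsilon,\zeta,\xi)\mapsto(\mathbf Z-\nu,\ \xi'),\tag{6}$$
where $\xi'$ lists the final noises of the registers. In this run, $\mathbf Z-\nu$ and $\xi'$ are therefore independent standard Gaussian vectors.

Let $\mathcal R_\omega$ be the set of view vectors that reproduce $\omega$ under (2) and (3). By induction over the tests, the true run has pattern $\omega$ exactly when the views of the forced run lie in $\mathcal R_\omega$, and the two runs then coincide.

Write $\varphi$ for the standard Gaussian density in any dimension. On $\mathcal R_\omega$, the true views thus have density $\varphi(\mathbf Z-\nu)$, which is also their density in the ideal process. The same argument shows that $\xi'$ is standard Gaussian in the true run.

**The divergence.** Let $\mathbb P$ be the true law of $(\xi,\mathbf Z)$. Let $\mathbb Q$ be their law when all views are generated as in the simulations. Under $\mathbb Q$, the views have density $\varphi(\mathbf Z-\hat\nu)$ on $\mathcal R_\omega$, independently of $\xi$.

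For fixed $\omega$ and $\xi$, the map $(\varepsilon,\zeta)\mapsto\mathbf Z$ is composed of translations, orthogonal maps and the matrices $Q_c$. Its determinant has absolute value $\Pi=\prod\tau/\tau'$, with the product taken over all rotations. Under $\mathbb P$, the density of $\mathbf Z$ given $\xi$ is therefore $\varphi(\varepsilon,\zeta)/\Pi$. Since (6) preserves norms,
$$\ln\frac{d\mathbb P}{d\mathbb Q}=-\ln\Pi+\frac{\|\xi\|^2-\|\xi'\|^2}2+\frac{\|\mathbf Z-\hat\nu\|^2-\|\mathbf Z-\nu\|^2}2.$$

By Lemma 1(c), the first term is at most $\frac H2\sum_c\pi_c$. The second has mean zero. Each coordinate of $\nu-\hat\nu$ is determined before its view is drawn, so the third has mean $\frac12\mathbb E_\theta\|\nu-\hat\nu\|^2$.

The coarse and fine views of stage $h$ contribute $(1+\beta^2)\|e_h\|^2$ to $\|\nu-\hat\nu\|^2$. The third views contribute at most $4\beta^2\|e_H\|^2$. Hence $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is at most the right side of the lemma.

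Now apply the chain rule over rounds. Given $\xi$ and the earlier views, decoding the views of round $t$ yields a label with law $\mathcal N(f_t,1)$ under $\mathbb P$ and law $\hat Q_t$ under $\mathbb Q$. The data processing inequality finishes the proof. ∎

### D Proof of Lemma 3

Work in the ideal process. Condition on $\theta$ and on all views of the stages before $h$, over the whole horizon. The features of stage $h$ are now fixed, and its view noises remain independent standard Gaussians. Write $e=e_h$.

**The error.** The target $g_{h-1}\langle\phi(s),\theta\rangle$ lies in $[-1/2,1/2]$, so $|e(s)|\le1$. Put $x=\pm\psi_{j,q}(s)e(s)$, so that $|x|\le1/2$. The factor in (2) has conditional mean
$$\exp\big(x-\tfrac32\psi_{j,q}(s)^2\big)\le\exp(x-x^2)\le1+x.$$

The sum of all weights thus increases in conditional expectation by at most $e(s)$ times the unclipped prediction. This is at most $e(s)p(s)$, because the target lies in the clipping interval. The initial sum is at most $1$. With $\Gamma_{j,q}=\sum_s\psi_{j,q}(s)(Z(s)-p(s))$, we obtain
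$$\mathbb E\sum_{j,q}N^{-2}\exp(|\Gamma_{j,q}|-2)\le1+\mathbb E\sum_se(s)p(s).$$

The target equals $\sum_{j,q}\alpha_{j,q}\psi_{j,q}(s)$, where $\alpha_{j,q}=g_{h-1}\theta_j2^{(q+1)/2}$ for nonempty segments and $\alpha_{j,q}=0$ otherwise. Since the view noise has mean zero,
$$\mathbb E\|e\|^2=\mathbb E\Big[\sum_{j,q}\alpha_{j,q}\Gamma_{j,q}-\sum_se(s)p(s)\Big]\le1+\sum_{j,q}\sup_{z}\big(|\alpha_{j,q}|z-N^{-2}\exp(z-2)\big).$$
Each supremum equals $|\alpha_{j,q}|\big(1+\ln(N^2|\alpha_{j,q}|)\big)$, which is at most $O(L)|\alpha_{j,q}|$. Also, $\sum_q|\alpha_{j,q}|\le5g_h|\theta_j|\sqrt{V_j^h}$. This proves the first claim.

**The prices.** The statistic in (3) equals $\beta\langle\psi_{j,q},e\rangle$ plus centered Gaussian noise of variance at most $1$. This noise exceeds $L$ in absolute value with probability at most $2\exp(-L^2/2)$. Levels never exceed $H$, so each price is at most $\exp(O(L^{4/3}))$. Tests with such large noise therefore contribute at most $1$ in expectation.

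For any other passing test, $\beta|\langle\psi_{j,q},e\rangle|\ge1$. If the new lease has weight $\lambda w$, its price is at most
$$2\lambda\beta^2\,w\,\Big(\sum_{s\in J_{j,q}}\phi_j(s)e(s)\Big)^2.$$
By (4), $J_{j,q}$ can be partitioned into at most $L^2$ intervals, each covered by a different earlier lease for column $j$ with weight at least $w$. By Cauchy–Schwarz and Lemma 1(b), the price is at most
$$2\lambda\beta^2L^2\sum_{c:\,j(c)=j}w_c\max_{J\text{ interval}}\langle v_c,e\mathbf 1_J\rangle^2.\tag{7}$$

Every interval of steps is a disjoint union of $O(L)$ dyadic intervals, and every step lies in $O(L)$ dyadic intervals. Using Lemma 1(b) again,
$$\sum_cw_c\max_J\langle v_c,e\mathbf 1_J\rangle^2\le O(L)\sum_{J\text{ dyadic}}\sum_cw_c\langle v_c,e\mathbf 1_J\rangle^2\le O(L^2)\|e\|^2.$$
Summing (7) over $j$ and the $3L+1$ values of $q$ proves the second claim. ∎

### E Proof of Lemma 4

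Work in the ideal process. Fix $i\in S$ and condition on all other coefficients. All tests, segments and leases below refer to column $i$.

For a step $s$ of stage $h$, put
$$u_h(s)=\sigma_ig_h\sqrt{V_i^h(s)},\qquad \bar u_0(s)=1,\qquad\bar u_h(s)=\max\{\bar u_{h-1}(s^-),\,u_h(s)\}.$$
These quantities are nondecreasing in $s$. We have $u_0\le1$, so Lemma 1(a) gives
$$u_h(s)\le\beta\,u_{h-1}(s^-)\le\beta\,\bar u_{h-1}(s^-).\tag{8}$$
The *strength* of the test on $J_{i,q}$ in stage $h$ is the deterministic number $\mu_{h,q}=\sigma_ig_h2^{q/2}$.

**Step 1: revealing a limited amount about $\theta_i$.** For $B\ge1$, reveal views stage by stage. In stage $h$, reveal

- the coarse views of the steps with $\bar u_{h-1}(s^-)\le B$;
- the fine views of the steps with $\bar u_h(s)\le B$.

Let $\mathcal F_B$ be the resulting $\sigma$-field.

If $\bar u_{h-1}(s^-)\le B$, then in every earlier stage both views have been revealed up to the ancestor of $s$. The features of $s$ are therefore known before its views are revealed. Thus the choice of each revealed view, and its coefficient on $\theta_i$, depend only on views already revealed.

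It follows that $\mathcal F_B$ increases with $B$, and that $\theta_i/\sigma_i$ is Gaussian given $\mathcal F_B$. The coarse views of a stage add at most $B^2$ to its precision, by (8). The fine views also add at most $B^2$. Hence
$$\operatorname{Var}(\theta_i/\sigma_i\mid\mathcal F_B)\ge\frac1{1+2HB^2}\ge\frac1{3HB^2}.\tag{9}$$

**Step 2: a strong test rarely fails.** Let $B<\mu_{h,q}$. Let $F(h,q,B)$ be the event that $J_{i,q}$ is completed in stage $h$ at a step $s$ with $\bar u_{h-1}(s^-)\le B$, and that its test fails.

Whether such a completion occurs is $\mathcal F_B$-measurable. If it does, the features and the predictions $p$ on the segment are $\mathcal F_B$-measurable. None of its fine views has been revealed, because $u_h\ge\mu_{h,q}>B$ on the segment.

Given $\mathcal F_B$, the test statistic is therefore an affine function of $\theta_i/\sigma_i$ plus independent Gaussian noise. Its slope is
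$$\sigma_ig_h2^{-(q+1)/2}\sum_{s\in J_{i,q}}\phi_i(s)^2\ge\mu_{h,q}/3.$$
By (9) and the bound on a Gaussian density,
$$\mathbb P\big(F(h,q,B)\mid\mathcal F_B\big)\le9L\sqrt H\,B/\mu_{h,q}.\tag{10}$$
At completion, $u_h\le2\mu_{h,q}$. So $F(h,q,B)$ is $\mathcal F_{B'}$-measurable for every $B'\ge2\mu_{h,q}$.

**Step 3: chains of failures.** A *chain* is a sequence of triples $(h_r,q_r,B_r)$, $r=1,\dots,n$, such that:

- the stages $h_r$ are strictly increasing;
- each $B_r$ is a power of two in $[1,N^2]$;
- $B_r<\mu_{h_r,q_r}$ for all $r$, and $2\mu_{h_r,q_r}\le B_{r+1}$ for $r<n$.

Its *value* is $\prod_r\mu_{h_r,q_r}/B_r$. It *occurs* if all the events $F(h_r,q_r,B_r)$ occur. The empty chain always occurs and has value $1$.

Let $X$ be the sum of the values of the chains that occur. Applying (10) from the last triple to the first shows that each chain contributes at most $(9L\sqrt H)^H$ to $\mathbb EX$. There are at most $(O(L^2))^H$ chains. Hence
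$$\mathbb EX\le L^{O(H)}.\tag{11}$$

**Step 4: growth requires detections or failures.** For a step $s$ of stage $h$, let $\ell_h(s)$ be the highest level among the leases that cover $s$ and were issued by stages $0,\dots,h$.

We claim that some occurring chain, with stages at most $h$ and strengths at most $\bar u_h(s)$, has a value $\mathrm{val}$ satisfying
$$\bar u_h(s)\le12^h\beta^{\ell_h(s)}\,\mathrm{val}.\tag{12}$$

For $h=0$, take the empty chain. For $h\ge1$, put $b=\bar u_{h-1}(s^-)$. If $\bar u_h(s)\le12b$, the chain for $s^-$ works, because $\ell_h(s)\ge\ell_{h-1}(s^-)$.

Otherwise $\bar u_h(s)=u_h(s)>12b\ge12$. Then $s\notin J_{i,0}$, so $s\in J_{i,q+1}$ for some $q\ge0$. With $\mu=\mu_{h,q}$, we have $\mu\le u_h(s)\le3\mu$. There are two cases.

*The test on $J_{i,q}$ failed.* Let $B$ be the least power of two with $B\ge2b$. Then $B<4b<\mu\le N^2$, and $F(h,q,B)$ occurs. The chain for $s^-$ has strengths at most $b\le B/2$, so $(h,q,B)$ can be appended to it. This multiplies its value by $\mu/B\ge\bar u_h(s)/(12b)$, which proves (12).

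*The test on $J_{i,q}$ passed.* By (4), some $\tilde s\in J_{i,q}$ satisfies $\ell_h(s)\ge1+\ell_{h-1}(\tilde s^-)$. By (8),
$$\bar u_h(s)\le3\mu\le3u_h(\tilde s)\le3\beta\,\bar u_{h-1}(\tilde s^-).$$
The chain for $\tilde s^-$, whose strengths are at most $b$, therefore proves (12).

**Step 5: conclusion.** A lease of level at least $P$ has weight at least $1$. By Lemma 1(b), the sum of $\phi_i(s)^2$ over the steps it covers in a later stage is at most $1$. The steps of stage $h$ with $\ell_{h-1}(s^-)\ge P$ thus contribute at most $L^2$ to $V_i^h$.

If there are other steps, let $s$ be the last of them. By (8) and (12), $u_h(s)\le12^H\beta^PX$. In either case,
$$\sigma_ig_h\sqrt{V_i^h}\le12^H\beta^PX+L+1.$$
Taking expectations and using (11) proves the lemma. ∎

### F Proof of Theorem 2

We first bound the cost of greedy play when the errors are independent of part of the payoff. The argument uses Gaussian smoothing of the maximum, as in Abernethy et al. (2014).

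**Lemma 5.** *Let $z_a$ be at most $K$ vectors of norm at most $1$, with pairwise distances at least $\rho$. Let $f_a=c_a+\sigma\langle z_a,G\rangle$, where $G$ is standard Gaussian and the $c_a$ are fixed. For a fixed vector $e$, let $\hat a$ maximize $f_a+e_a$. Then*
$$\mathbb E\big[\max_af_a-f_{\hat a}\big]\le\frac{4\sqrt{2\ln K}}{\sigma\rho^2}\,\|e\|_\infty^2.$$

*Proof.* For $\delta>0$, let $\Psi(r)=\mathbb E\,\delta\ln\sum_a\exp((f_a+re_a)/\delta)$. Let $p_a$ be the corresponding softmax probabilities. Gaussian integration by parts gives
$$\frac\sigma{2\delta}\,\mathbb E\sum_{a,b}p_ap_b\|z_a-z_b\|^2=\mathbb E\Big\langle G,\sum_ap_az_a\Big\rangle\le\sqrt{2\ln K}.$$
Since $(e_a-e_b)^2\le4\|e\|_\infty^2\|z_a-z_b\|^2/\rho^2$,
$$\Psi''(r)=\frac1{2\delta}\,\mathbb E\sum_{a,b}p_ap_b(e_a-e_b)^2\le\frac{4\sqrt{2\ln K}}{\sigma\rho^2}\,\|e\|_\infty^2.$$
The same bound holds for $\Psi(0)-2\Psi(1)+\Psi(2)$. Let $\delta\to0$ and use
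$$\max f-f_{\hat a}\le\max f-2\max(f+e)+\max(f+2e).\qquad∎$$

Put $k=dm+M$ and $e_{t,a}=\hat f_{t,a}-f_{t,a}$. Condition on the exploration rounds and the arms played in them. The data given to Algorithm 1 then follow the model of Section 2.2. The nonzero coefficients are the entries of $(W_c+U)/2$ and the values of the pieces.

The exploration choice in round $t$ is independent of the error vector $e_t$, and it selects each arm with probability at least $\gamma/K$. Theorem 1 therefore gives
$$\sum_t\mathbb E\min\{\|e_t\|_\infty^2,1\}\le\frac{Kk\Lambda}{\gamma\eta}.\tag{13}$$

Next condition on $W_c+U$, on $W_v$, on the reward noises, and on all randomness of the policy other than $U$. This fixes every $e_t$. The entries of $W_c$ remain independent Gaussians, with variance $\eta^2/(1+\eta^2)\ge\eta^2/2$. Lemma 5 thus applies to every greedy round, with $z_a=\operatorname{vec}(x_ty_a^\top)$. We use it when $\|e_t\|_\infty\le1$.

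Unconditionally, each $f_{t,a}$ is Gaussian with mean in $[-1,1]$ and variance at most $2$. The event that some $|f_{t,a}|$ exceeds $1+L$ therefore contributes $O(1)$ to the regret. Outside this event, each exploration round and each round with $\|e_t\|_\infty>1$ costs $O(L)$. With (13),
$$R(T)\le O(1)+O(L)\,\gamma T+\frac{O(L)}{\eta\rho^2}\cdot\frac{Kk\Lambda}{\gamma\eta}.$$
If $\gamma<1$, substituting its value proves the theorem. If $\gamma=1$, then $T\le\sqrt{KkT}/(\eta\rho)$, and the bound $R(T)=O(LT)$ suffices. ∎

### G Proof of Theorem 3

The construction hides a short improvement in a bad arm, as in Garivier and Moulines (2011).

Let every user be the first coordinate vector, and let the arms be $K$ coordinate vectors. Choose the nominal $W_c$ so that arm $1$ has mean $1/2$ and the other arms have mean $0$.

Take $M$ disjoint blocks of length $T_0=\lfloor T/M\rfloor\ge4K$. In each block take $v=\lceil\sqrt{T_0/K}\rceil$ disjoint windows of length $\ell=\lfloor T_0/v\rfloor$. A *cell* is a window together with an arm other than arm $1$, so a block has $n=(K-1)v$ cells. Both $\ell$ and $\lfloor n/2\rfloor$ are at least $\sqrt{KT_0}/6$. Independently in each block, place a piece of nominal value $1$ on a uniformly random cell.

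By the bound on $\eta$, with probability at least $1/2$ all $K+M$ relevant perturbations are at most $1/16$ in absolute value. Condition on such perturbations. Playing in an unraised cell then costs at least $1/4$. So does missing the raised arm during its window.

Fix a block. Condition also on the earlier blocks, the reward noises and the policy's randomness. List the cells in the order in which the policy would first play them if none were raised. The actual run agrees with this run until the raised cell is played.

With probability at least $1/2$, the raised cell is not among the first $\lfloor n/2\rfloor$ cells of the list. In that case the policy either never plays it or first plays $\lfloor n/2\rfloor$ unraised cells. Its regret in the block is then at least $\min\{\ell,\lfloor n/2\rfloor\}/4$.

Summing over the blocks gives expected regret $\Omega(M\sqrt{KT_0})=\Omega(\sqrt{KMT})$. Some fixed choice of the cells attains at least this average. ∎
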